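# A SHORT CONVERGENCE PROOF FOR FAIRNESS-AWARE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm `rFedFair` minimizes a worst-case weighted loss across clients by running local gradient descent on a smoothed dual objective. Its convergence theorem was originally proved by bounding how far the clients drift apart, with a second argument for client sampling. We give a self-contained proof that needs neither step. Each client is compared with a point moving along a straight line, and the lines are placed so that the server's average of their endpoints is exactly the optimum. The textbook gradient descent inequality and Jensen's inequality then cover full and partial participation together. The resulting bounds have smaller constants and require only a learning rate of at most $1/(2L)$, whatever the number of local updates.

## 1 INTRODUCTION

A federated model trained on the average loss may serve some clients poorly. The paper *Fairness-Aware Federated Learning* (Anonymous), which we call the FAFL paper, therefore minimizes a worst-case reweighting of the client losses. Its main result is a convergence guarantee for the algorithm `rFedFair`, stated as Theorem 1 for full participation and Theorem 2 for partial participation. We reprove both. Its generalization bounds are separate results and are not treated here.

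The original proof follows Khaled et al. (2019). It tracks a virtual average of the local models, incurs an error proportional to their spread, and bounds that spread by a second recursion. This division into a progress lemma and a drift lemma is standard. It appears in the analysis of federated averaging by Karimireddy et al. (2020), in the expository proof of Wang et al. (2021), and in the recent consensus-error analysis of Patel et al. (2026).

The work closest to ours comes from random reshuffling. Mishchenko et al. (2020) compare the iterates with points that start at the optimum and move along gradients evaluated there. Mishchenko et al. (2021) carry this device to federated learning, and Malinovsky et al. (2023) extend it to cohorts that cycle through all clients. These uses of the device assume strong convexity and bound the distance to the optimum. We borrow their moving points and the form of their one-step estimate. Shifting the optimum backwards by a sampled gradient also has a precedent, in the analysis of the stochastic proximal point method by Khaled and Jin (2023).

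Our contributions are the following.

- We observe that the first local step of a round already yields the global optimality gap, because all clients take it from the same point. The corresponding terms from later steps have a favorable sign and can be discarded. Thus neither strong convexity nor a drift bound is needed.
- We translate the moving points by the sampled average gradient, so that they end with average equal to the optimum for every draw of clients. One inequality then handles both participation schemes.
- We recover both theorems with smaller constants and without any condition linking the learning rate to the number of local updates.

Sections 2 to 4 recall the notation, objective and algorithm. Section 5 states the results and compares the proofs, and Section 6 concludes. The complete proof is in Appendices A to C. Appendix D proves an optional refinement.

## 2 PRELIMINARIES

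**Notation:** The norm $\|\cdot\|$ is Euclidean, and $(z)_+=\max(z,0)$. For a differentiable function $g$, let
$$D_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$
We call $g$ *convex and $L$-smooth* if $0\le D_g(y,x)\le\frac L2\|y-x\|^2$ for all $x,y$.

**Federated Learning Scenario:** There are $n$ clients, with positive weights $p_i$ summing to one. Client $i$ holds an empirical loss $\hat f^i:\mathbb R^d\to\mathbb R$. The model $\omega$ is unconstrained, as in the algorithm and proofs of the FAFL paper.

## 3 FAIRNESS-AWARE FEDERATED LEARNING

**Definition 1 (FAFL objective).** *Given $\alpha_i\in[p_i,1]$, let $Q_\alpha=\{q:\sum_ip_iq_i=1,\ 0\le q_i\le1/\alpha_i\}$, and set*
$$\hat f_\alpha(\omega):=\max_{q\in Q_\alpha}\sum_ip_iq_i\hat f^i(\omega),\qquad \hat f^*_\alpha:=\inf_\omega\hat f_\alpha(\omega),\qquad\tau_\alpha:=\sum_i\frac{p_i}{\alpha_i}.$$

The algorithm works with a smoothed version of the dual formula of Rockafellar and Uryasev (2000). For $\mu>0$, let $\phi_\mu(z)=\mu\log(1+e^{z/\mu})$. Directly from this definition,
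$$\phi_\mu(z)\ge(z)_+,\qquad\phi_\mu(0)\le\mu,\qquad0\le\phi_\mu'\le1,\qquad0\le\phi_\mu''\le1/\mu.\tag{1}$$
For $\theta=(\omega,\eta)\in\mathbb R^d\times\mathbb R$, define
$$F_i(\theta):=\eta+\frac1{\alpha_i}\phi_\mu\big(\hat f^i(\omega)-\eta\big),\qquad F:=\sum_ip_iF_i .$$
The FAFL paper denotes these functions by $\hat f^{\mu,i}$ and $\hat F^\mu_\alpha$.

## 4 THE ALGORITHM

Fix a learning rate $\beta>0$. A *round of length $m$* maps a point $x$ to a point $x^+$ by
$$y^i_0=x,\qquad y^i_{k+1}=y^i_k-\beta\nabla F_i(y^i_k)\quad(0\le k<m),\qquad x^+=\sum_i\lambda_iy^i_m.\tag{2}$$
Here $\lambda$ is a probability vector, drawn independently in each round, with $\mathbb E\lambda_i=p_i$. Describing participation by random weights is standard; see Fraboni et al. (2021). We define $y^i_k$ for every client, although only those with $\lambda_i>0$ compute it.

**Full Participation:** The weights are $\lambda_i=p_i$.

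**Partial Participation:** The server draws $K$ clients independently from the distribution $p$, and $\lambda_i$ is the fraction of draws equal to $i$.

The algorithm `rFedFair` averages at iterations $0,\kappa,2\kappa,\dots$. Starting from $\theta_0=(\omega_0,\eta_0)$, it thus performs one round of length $1$, giving $x_0$. It then performs $T_N=(T-2)/\kappa$ rounds of length $\kappa$, giving $x_1,\dots,x_{T_N}$. In the original indexing, $x_r=(\omega_{r\kappa+1},\eta_{r\kappa+1})$. The output $\tilde\omega_T$ is the $\omega$-component of $\frac1{T_N+1}\sum_{r=0}^{T_N}x_r$.

## 5 THEORETICAL RESULTS

### 5.1 CONVERGENCE ANALYSIS

We keep the hypotheses of the FAFL paper. In particular, $\theta^*=(\omega^*,\eta^*)$ denotes a minimizer of $F$.

**Assumption 1.** *Each $\hat f^i$ is convex and $L_1$-smooth.*

**Assumption 2.** *Each $\hat f^i$ is $L_2$-Lipschitz.*

Put $L:=\big(L_1+(L_2^2+1)/\mu\big)\max_i1/\alpha_i$.

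**Measuring heterogeneity and sampling noise.** Let
$$a_i:=\nabla F_i(\theta^*),\qquad\bar a:=\sum_i\lambda_ia_i,\qquad\rho^2:=\sum_ip_i\|a_i\|^2,\qquad\sigma^2:=\mathbb E\|\bar a\|^2 .$$
Optimality gives $\mathbb E\bar a=\sum_ip_ia_i=0$. Under full participation, $\sigma^2=0$. Under partial participation, $\bar a$ is a mean of $K$ independent centered vectors, so $\sigma^2=\rho^2/K$.

The first lemma contains everything that is specific to the fairness objective.

**Lemma 1.** *Under Assumptions 1 and 2, each $F_i$ is convex and $L$-smooth, and for all $\omega,\eta$,*
$$\hat f_\alpha(\omega)-\hat f^*_\alpha\le F(\omega,\eta)-F(\theta^*)+\mu\tau_\alpha .$$

The second is the whole analysis of a round.

**Lemma 2.** *If each $F_i$ is convex and $L$-smooth and $\beta\le1/(2L)$, then a round of length $m$ from any fixed $x$ satisfies*
$$\mathbb E\|x^+-\theta^*\|^2\le\|x-\theta^*\|^2-\beta\big(F(x)-F(\theta^*)\big)+\beta\varepsilon_m,$$
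*where $\varepsilon_m:=\frac12L\beta^2(m-1)^2m\rho^2+\frac32\beta m^2\sigma^2$.*

Summing over rounds gives the two theorems.

#### 5.1.1 FULL PARTICIPATION

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\beta\le1/(2L)$. For every $\kappa\ge1$, `rFedFair` with full participation satisfies*
$$\hat f_\alpha(\tilde\omega_T)-\hat f^*_\alpha\le\frac{\|\theta_0-\theta^*\|^2}{\beta(T_N+1)}+\frac12L\beta^2(\kappa-1)^2\kappa\rho^2+\mu\tau_\alpha .$$

The original Theorem 1 has coefficients $2$ and $26$ in place of $1$ and $\frac12$. It assumes $\beta\le1/(40L)$ and $6L^2\beta^2(\kappa-1)^2\le1$, so it follows at once.

#### 5.1.2 PARTIAL PARTICIPATION

**Theorem 2.** *Under the same conditions, for every $K\ge1$, `rFedFair` with partial participation satisfies*
$$\mathbb E\big(\hat f_\alpha(\tilde\omega_T)-\hat f^*_\alpha\big)\le\frac{\|\theta_0-\theta^*\|^2}{\beta(T_N+1)}+\frac12L\beta^2(\kappa-1)^2\kappa\rho^2+\frac3K\beta\kappa^2\rho^2+\mu\tau_\alpha .$$

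The original Theorem 2 has coefficients $2$, $26$ and $12$ in place of $1$, $\frac12$ and $3$. Its hypothesis $L\beta(3\kappa/K+2)\le1/20$ implies $\beta\le1/(40L)$, so it also follows.

**Remark 1.** The FAFL paper asks about other sampling schemes. Our proof applies to every random probability vector $\lambda$ with mean $p$, with $\sigma^2$ in place of $\rho^2/K$. One example is uniform sampling without replacement when $p_i=1/n$.

**Remark 2.** For small learning rates, the bound of Khaled et al. (2019) for local gradient descent is better by a factor of order $\kappa$ than the one stated in the FAFL paper. Our argument gains this factor too if the discarded terms are kept. When $\beta\le1/(8L\kappa)$, Appendix D shows that
$$\mathbb E\big(\hat f_\alpha(\tilde\omega_T)-\hat f^*_\alpha\big)\le\frac{2\|\theta_0-\theta^*\|^2}{\beta\kappa(T_N+1)}+3L\beta^2\kappa(\kappa-1)\rho^2+6\beta\kappa\sigma^2+\mu\tau_\alpha .$$

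### 5.2 COMPARISON WITH EARLIER PROOFS

Table 1 compares proofs that cover convex losses with heterogeneity measured at the optimum.

Table 1: Ingredients of the convergence proofs.

| Proof | Drift bound | Client sampling | Needs $L\beta\kappa=O(1)$ |
|---|---|---|---|
| FAFL paper | Lemmas C.2 and C.3 | second virtual sequence and Lemma D.1 | yes |
| Khaled et al. (2019) | recursion summed over a round | not covered | yes |
| Karimireddy et al. (2020) | recursion over local steps | variance bound involving the drift | yes |
| This paper | none | same inequality as full participation | no |

The last column shows that the drift estimate has been removed and not merely moved elsewhere: the condition needed to close its recursion disappears with it. Lemma 1 also dispenses with the minimax theorem used in the FAFL paper, since the required weights can be read off from $\nabla F(\theta^*)=0$.

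## 6 CONCLUSION

The convergence of `rFedFair` follows from one gradient descent inequality applied along suitably placed straight lines. No estimate of the distance between clients is required. The proof does use that the aggregation weights form a probability vector, so unnormalized weights and server extrapolation would need a further argument.

## REFERENCES

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review.

Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi. A general theory for client sampling in federated learning. *arXiv:2107.12211*, 2021.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning*, 2020.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. In *International Conference on Learning Representations*, 2023.

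A. Khaled, K. Mishchenko, and P. Richtárik. First analysis of local GD on heterogeneous data. *arXiv:1909.04715*, 2019.

G. Malinovsky, S. Horváth, K. Burlachenko, and P. Richtárik. Federated learning with regularized client participation. *arXiv:2302.03662*, 2023.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. In *Advances in Neural Information Processing Systems*, 2020.

K. Mishchenko, A. Khaled, and P. Richtárik. Proximal and federated random reshuffling. *arXiv:2102.06704*, 2021.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. *arXiv:2607.14731*, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

J. Wang et al. A field guide to federated optimization. *arXiv:2107.06917*, 2021.

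## A PROOF OF LEMMA 1

*Proof.* Fix $i$ and two points $\theta,\theta'$, and write $z=\hat f^i(\omega)-\eta$ and $z'=\hat f^i(\omega')-\eta'$. The chain rule gives
$$\alpha_iD_{F_i}(\theta',\theta)=D_{\phi_\mu}(z',z)+\phi_\mu'(z)\,D_{\hat f^i}(\omega',\omega).$$
By (1) and Assumption 1, the right side lies between $0$ and $\frac1{2\mu}(z'-z)^2+\frac{L_1}2\|\omega'-\omega\|^2$. By Assumption 2 and Cauchy–Schwarz, $(z'-z)^2\le(L_2^2+1)\|\theta'-\theta\|^2$. Hence $F_i$ is convex and $L$-smooth.

For every $q\in Q_\alpha$, the inequality $\phi_\mu\ge(\cdot)_+$ gives
$$\sum_ip_iq_i\hat f^i(\omega)=\eta+\sum_ip_iq_i\big(\hat f^i(\omega)-\eta\big)\le F(\omega,\eta).$$
So $\hat f_\alpha(\omega)\le F(\omega,\eta)$, and it remains to show that $F(\theta^*)\le\hat f^*_\alpha+\mu\tau_\alpha$.

Set $z_i=\hat f^i(\omega^*)-\eta^*$ and $q^*_i=\phi'_\mu(z_i)/\alpha_i\in[0,1/\alpha_i]$. The equation $\partial_\eta F(\theta^*)=0$ says that $q^*\in Q_\alpha$. The equation $\nabla_\omega F(\theta^*)=0$ says that $\omega^*$ minimizes the convex function $\sum_ip_iq_i^*\hat f^i$, which lies below $\hat f_\alpha$. By convexity, $\phi_\mu(z_i)\le z_i\phi'_\mu(z_i)+\phi_\mu(0)$. Therefore
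$$F(\theta^*)\le\eta^*+\sum_ip_iq^*_iz_i+\mu\tau_\alpha=\sum_ip_iq_i^*\hat f^i(\omega^*)+\mu\tau_\alpha\le\hat f^*_\alpha+\mu\tau_\alpha.\qquad\square$$

## B PROOF OF LEMMA 2

*Proof.* Let $h_i(y):=D_{F_i}(y,\theta^*)$. This function is nonnegative, convex and $L$-smooth, with $\nabla h_i=\nabla F_i-a_i$. Moreover,
$$\sum_ip_ih_i(y)=F(y)-F(\theta^*),\qquad\|\nabla h_i(y)\|^2\le2Lh_i(y).\tag{B.1}$$
The identity holds because $\sum_ip_ia_i=0$. The inequality holds because $0\le h_i\big(y-\frac1L\nabla h_i(y)\big)\le h_i(y)-\frac1{2L}\|\nabla h_i(y)\|^2$.

Fix the draw of $\lambda$, and define reference points and errors by
$$u^i_k:=\theta^*+\beta(m\bar a-ka_i),\qquad e^i_k:=y^i_k-u^i_k .$$
From (2) and $\sum_i\lambda_iu^i_m=\theta^*$, we get
$$e^i_0=x-\theta^*-m\beta\bar a,\qquad e^i_{k+1}=e^i_k-\beta\nabla h_i(y^i_k),\qquad\sum_i\lambda_ie^i_m=x^+-\theta^* .$$
Expanding the square,
$$\begin{aligned}\|e^i_{k+1}\|^2&=\|e^i_k\|^2-2\beta\langle\nabla h_i(y^i_k),y^i_k-u^i_k\rangle+\beta^2\|\nabla h_i(y^i_k)\|^2\\&\le\|e^i_k\|^2-2\beta\big(h_i(y^i_k)-h_i(u^i_k)\big)+2L\beta^2h_i(y^i_k)\\&\le\|e^i_k\|^2-\beta h_i(y^i_k)+L\beta^3\|m\bar a-ka_i\|^2 .\end{aligned}\tag{B.2}$$
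The first inequality uses convexity and (B.1). The second uses $2L\beta\le1$ and $h_i(u)\le\frac L2\|u-\theta^*\|^2$.

By Jensen's inequality, $\|x^+-\theta^*\|^2\le\sum_i\lambda_i\|e^i_m\|^2$. Sum (B.2) over $k$, average with weights $\lambda_i$, and take expectations. The points $y^i_k$ do not depend on $\lambda$, and $\mathbb E\bar a=0$. Also, expanding the square gives
$$\mathbb E\sum_i\lambda_i\|m\bar a-ka_i\|^2=m(m-2k)\sigma^2+k^2\rho^2 .$$
Since $\sum_{k=0}^{m-1}(m-2k)=m$ and $\sum_{k=0}^{m-1}k^2\le\frac12m(m-1)^2$, we obtain
$$\begin{aligned}\mathbb E\|x^+-\theta^*\|^2+\beta\sum_{k=0}^{m-1}\sum_ip_ih_i(y^i_k)&\le\|x-\theta^*\|^2+(1+L\beta)\beta^2m^2\sigma^2+\tfrac12L\beta^3m(m-1)^2\rho^2\\&\le\|x-\theta^*\|^2+\beta\varepsilon_m .\end{aligned}\tag{B.3}$$
Every client starts at $y^i_0=x$, so by (B.1) the term $k=0$ of the sum equals $F(x)-F(\theta^*)$. The other terms are nonnegative, and we drop them. $\square$

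## C PROOF OF THEOREMS 1 AND 2

*Proof.* For the analysis, append one more round of length $\kappa$, starting from $x_{T_N}$. By Lemma 1, we may apply Lemma 2 to each round, conditionally on the earlier ones. The initial round gives $\mathbb E\|x_0-\theta^*\|^2\le\|\theta_0-\theta^*\|^2+\beta\varepsilon_1$. The inequalities for the other $T_N+1$ rounds telescope, so
$$\frac1{T_N+1}\sum_{r=0}^{T_N}\mathbb E\big(F(x_r)-F(\theta^*)\big)\le\frac{\|\theta_0-\theta^*\|^2}{\beta(T_N+1)}+\varepsilon_1+\varepsilon_\kappa .$$
Now use convexity of $F$, Lemma 1, and $\varepsilon_1\le\frac32\beta\kappa^2\sigma^2$:
$$\mathbb E\big(\hat f_\alpha(\tilde\omega_T)-\hat f^*_\alpha\big)\le\frac{\|\theta_0-\theta^*\|^2}{\beta(T_N+1)}+\frac12L\beta^2(\kappa-1)^2\kappa\rho^2+3\beta\kappa^2\sigma^2+\mu\tau_\alpha .$$
Theorem 1 is the case $\sigma^2=0$, and Theorem 2 is the case $\sigma^2=\rho^2/K$. $\square$

## D PROOF OF REMARK 2

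*Proof.* In a round of length $\kappa$, fix $i$ and write $H_k=h_i(y^i_k)$ and $v=\nabla h_i(y^i_k)$. Convexity, Young's inequality, the bound $\beta\le1/(8L\kappa)$ and (B.1) give
$$\begin{aligned}H_{k+1}&\ge H_k-\beta\langle v,v+a_i\rangle\\&\ge H_k-\frac{\|v\|^2}{4L\kappa}-2L\kappa\beta^2\|a_i\|^2\\&\ge\Big(1-\frac1{2\kappa}\Big)H_k-2L\kappa\beta^2\|a_i\|^2 .\end{aligned}$$
Hence $H_k\ge\frac12H_0-2Lk\kappa\beta^2\|a_i\|^2$ for $k<\kappa$. The double sum in (B.3) is therefore at least
$$\frac\kappa2\big(F(x)-F(\theta^*)\big)-L\beta^2\kappa^2(\kappa-1)\rho^2 .$$
Telescoping as in Appendix C yields
$$\mathbb E\big(\hat f_\alpha(\tilde\omega_T)-\hat f^*_\alpha\big)\le\frac2\kappa\left(\frac{\|\theta_0-\theta^*\|^2}{\beta(T_N+1)}+\varepsilon_1+\varepsilon_\kappa+L\beta^2\kappa^2(\kappa-1)\rho^2\right)+\mu\tau_\alpha .$$
Substituting $\varepsilon_1$ and $\varepsilon_\kappa$ and using $(\kappa-1)^2\le\kappa(\kappa-1)$ gives the stated bound. $\square$
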